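# Index Policies Are Nearly Minimax Optimal for Every Class of Mean Performances in Task Assignment With Volatile Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform usually assigns a task by giving each worker an index computed from past data and passing the indices to an optimization oracle. This design has been justified one statistical model at a time. We determine what it costs in general, relative to an unrestricted algorithm that inspects all feasible assignments before deciding how to explore. We study contextual combinatorial volatile bandits with adaptively chosen arrivals, where a task may be declined for a known payoff. For every class of mean performance functions under Bernoulli noise, we prove that some randomized index policy, making one oracle call per task, has regret $O(\log^2(WT))\,(M+1)$. Here $M$ is the minimax regret of the class, $W$ bounds the number of available workers, $T$ is the number of tasks, and the budget and reward function are fixed. For arbitrary and delayed feedback, we convert any regret guarantee into one for an index policy, at the cost of a logarithmic factor and an additive entropy term. For single-worker tasks the factor improves to $2+\eta$, for any $\eta>0$. We also show that the additive term is necessary for general feedback, and that deterministic indices can incur linear regret on classes where randomized ones do not.**

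***Index Terms*—Crowdsourcing, task assignment, volatile bandits, index policies, minimax regret.**

## I. INTRODUCTION

In mobile crowdsourcing, a platform receives tasks one at a time and assigns each to a small group of workers. Their performance depends on side information and must be learned. The workers are also *volatile*: who can be hired, and in which combinations, changes from task to task.

Elahi, Nika and Tekin [1] model this problem as a contextual combinatorial volatile multi-armed bandit (CCV-MAB). Their algorithm has two parts. A learner gives every context an index, and an oracle finds an assignment that would be good if the indices were the true means. They prove sublinear regret when the means are Lipschitz in the context.

This division of labor is convenient, because the indices can be computed before the task arrives and the combinatorial work is left to one oracle call. It is also restrictive. A worker's index cannot depend on who else is present, whereas an unrestricted algorithm can design a new experiment for every family of feasible assignments. For a given model, the usual way to show that the restriction is harmless is to design an index and then prove a matching lower bound.

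In this paper, we compare index policies directly with the best algorithm, without knowing that algorithm or its regret. Our contributions are the following.

- We convert any regret guarantee for CCV-MAB into a guarantee for an index policy. The loss is a factor $O(\log T)$ plus an additive term that measures how hard the model is to describe (Theorem 1).
- Under Bernoulli noise, we bound the additive term in terms of the minimax regret itself. Hence index policies are nearly minimax optimal for *every* class of mean functions (Theorem 2).
- For single-worker tasks, we give an index that loses only a factor $2+\eta$ besides the additive term (Theorem 3).
- We show that the additive term, its dependence on the feedback delay, and the use of randomization are all necessary (Theorem 4).

Two ideas drive the proofs. First, volatility lets us extract numerical scores for the assignments from any regret guarantee. Second, an index policy lacks only the information about the model carried by the current task and by pending feedback. It receives this information later, so the total cost telescopes.

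These are existence results. We do not claim that the indices can be computed efficiently.

Section II reviews related work and Section III sets up the model. Section IV describes the algorithm and Section V states the regret bounds. Section VI gives separating examples and Section VII concludes. The remaining proofs are in the Appendix.

## II. RELATED WORK

### A. Related Work in Crowdsourcing

Context-aware worker selection was studied with uniform partitions of the context space in [2], [3], with adaptive partitions in [1], and with Gaussian processes in [4]. Each analysis is tied to its own regularity assumption. We make no such assumption on the mean performances.

### B. Related Work in MAB

Index policies are known to be nearly optimal for unstructured sleeping arms [5] and for linear combinatorial semi-bandits [6]. Thompson sampling for sleeping semi-bandits is analyzed in [7].

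For general classes, the regret of optimism and posterior sampling has been bounded through the eluder dimension [8] and the decoupling coefficient [9]. These bounds need not match the optimal regret of a given class. Feel-Good Thompson sampling [9] is the closest algorithm to ours, since it too draws a reward function from a distribution that reacts to past arrivals.

The decision-estimation coefficient gives upper and lower bounds for every class [10], [11]. Their gap depends on the estimation complexity of the class, and the algorithm solves a design problem over the current action set. Qin and Zhang [12] obtain rates for combinatorial semi-bandits with general function classes in terms of the size of the class. With a fixed set of arms, acting greedily on a sampled model can be far from optimal [13]. Table I summarizes the comparison.

**TABLE I. Comparison with related work in bandits**

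| Work | Class of means | Index policy | Relation to the optimal regret |
|---|---|---|---|
| [1] | Lipschitz | Yes | Upper bound |
| [5], [6] | Unstructured, linear | Yes | Nearly matched for that class |
| [8], [9] | Arbitrary | Yes | Upper bound by a complexity measure |
| [10], [11] | Arbitrary | No | Gap depends on the class |
| This work | Arbitrary | Yes | Nearly matched for each class |

Direct comparisons with an optimal policy appear in [14] and [15]. In the latter, Sellke and Valiant prove that Thompson sampling makes at most twice the Bayes-optimal number of mistakes with fixed independent arms. Like them, we compare Bellman recursions and exchange independent copies. A full-information analogue of our question, on the power of simple predictors, is treated in [16].

We borrow the passage from priors to worst-case bounds from [17], [18]. The coding argument in Lemma 1 is that of [19], [20]. Our lexicographic index is random serial dictatorship [21] applied to random level sets. The second example in Section VI uses ideas from apple tasting [22], [23].

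## III. SYSTEM MODEL

### A. The Tasks and the Workers

There are $T\ge2$ tasks and a finite set $\mathcal X$ of joint task-worker contexts. Task $\tau_t$ specifies:

- at most $W$ workers, with contexts $x_{t,w}\in\mathcal X$;
- a nonempty family $\mathcal S_t$ of feasible assignments, each containing at most $K$ workers;
- a *reserve* $c_t\in\Gamma:=\{0,1/T,\dots,1\}$.

If the empty assignment is feasible, choosing it means declining the task and earning $c_t$. Tasks come from a fixed collection $\mathcal T$ of admissible tasks.

### B. Worker Performance

A *model* $f$ consists of a mean performance function $\mu_f:\mathcal X\to[0,1]$ and, for each context, a feedback distribution on a fixed finite alphabet. Assigned workers produce independent feedback from these distributions. The true model belongs to a known class $\mathcal F$, which may be infinite. Our bounds do not involve the size of $\mathcal X$ or of the alphabet.

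For a mean function $\mu$, the expected reward of a nonempty assignment is
$$r_t(\mu,S):=u\big((\mu(x_{t,w}))_{w\in S}\big)\in[0,1],$$
where $u$ is known. We set $r_t(\mu,\emptyset):=c_t$.

### C. Task and Worker Properties

**Assumptions.** Each theorem states which of the following it uses.

- **A1** $|u(\boldsymbol\mu)-u(\boldsymbol\mu')|\le B\sum_i|\mu_i-\mu_i'|$.
- **A2** An admissible task stays admissible if its feasible family is replaced by a nonempty subfamily.
- **A3** An admissible task stays admissible if declining is made feasible and the reserve is reset to any value in $\Gamma$.
- **A4** Every context occurs in a feasible single-worker assignment of some admissible task. A single worker with mean $\mu$ earns $\beta\mu$, for a fixed $\beta\in(0,1]$. Every mean function in $\mathcal F$ also occurs in $\mathcal F$ with Bernoulli feedback of those means.

A1 is the Lipschitz assumption on the reward in [1], and A2 expresses volatility. The last part of A4 covers both Bernoulli performances and classes that leave the performance distribution unspecified.

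### D. The Learning Problem

Tasks are chosen by an adversary that knows $f$ and sees past tasks, assignments and feedback. It does not see the platform's private randomness. For $\alpha\in[0,1]$, let
$$R_\alpha(T):=\sum_{t=1}^T\Big(\alpha\max_{S\in\mathcal S_t}r_t(\mu_f,S)-r_t(\mu_f,S_t)\Big),\qquad R(T):=R_1(T).$$

*Definition 1:* An *unrestricted algorithm* sees $\tau_t$ and all earlier feedback before choosing $S_t$. It *guarantees* $b:\mathcal F\to[0,\infty)$ if $\mathbb E R(T)\le b(f)$ for every model and every adversary. The *minimax regret* $M$ is the smallest constant that can be guaranteed.

An $\alpha$-oracle is a fixed map that takes $\theta:\mathcal X\to[0,1]$ and $\tau_t$, and returns a feasible $S$ with $r_t(\theta,S)\ge\alpha\max_{S'}r_t(\theta,S')$. It is *exact* if $\alpha=1$. For single-worker tasks, the exact oracle breaks ties by a fixed order on $\mathcal X$.

*Definition 2:* An *index policy with delay $d\ge0$* draws an index $\theta_t:\mathcal X\to[0,1]$ and plays $S_t=\mathrm{Oracle}(\theta_t,\tau_t)$. The index depends only on private randomness and on the *view* $o_t$. The view consists of the tasks and assignments before round $t$, and the feedback from rounds up to $t-d-1$.

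In particular, the index is fixed before the task is seen. The algorithm of [1] has this form, apart from the range of its indices.

### E. Properties of the Model Class

We measure a class by how briefly an observer who knows $f$ could describe it as the tasks arrive. Logarithms are natural unless a base is shown.

*Definition 3:* A *tracker of length $\ell$ and error $\rho$* consists of forecasts $\hat\mu_t=\hat\mu_t(f,\tau_1,\dots,\tau_{t-1})\in[0,1]^{\mathcal X}$, a set $\mathcal Z$ of at most $e^\ell$ codewords, and decoders $\mathrm{dec}_t$. For every $f$ and every task sequence, we require that:

1. some $z\in\mathcal Z$ satisfies $\hat\mu_t=\mathrm{dec}_t(z,\tau_1,\dots,\tau_{t-1})$ for all $t$;
2. $\sum_t\max_w|\hat\mu_t(x_{t,w})-\mu_f(x_{t,w})|\le\rho$.

*Definition 4 (sequential fat-shattering [20]):* Consider a complete binary tree whose internal nodes $v$ carry pairs $(x_v,s_v)\in\mathcal X\times\mathbb R$. It is $\epsilon$-shattered if every root-to-leaf path has a model with $\mu_f(x_v)\ge s_v+\epsilon$ at its right turns and $\mu_f(x_v)\le s_v-\epsilon$ at its left turns. Let $L_\epsilon$ be the largest depth of such a tree.

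**Lemma 1.** *(i) If $N$ functions into $[0,1]$ cover the mean functions within $\epsilon$ in the supremum norm, there is a tracker with $\ell=\log N$ and $\rho=\epsilon T$.*

*(ii) For every $\epsilon\ge1/T$, there is a tracker with $\ell=L_\epsilon\log(1+WT^2)$ and $\rho=2\epsilon T+L_\epsilon$.*

*Remark 1:* A finite class has $\ell=\log|\mathcal F|$ and $\rho=0$. Lipschitz means on contexts in $[0,1]^D$ have covers with $\log N=O(\epsilon^{-D})$, so we can take $\ell+\rho=O(T^{D/(D+1)})$. This is of lower order than the worst-case regret rate $T^{(D+1)/(D+2)}$.

## IV. AN INDEX-BASED TASK ASSIGNMENT ALGORITHM

A *scenario* is a model together with a deterministic adversary. We first define a policy for a finitely supported prior on scenarios, and later remove the prior by the minimax theorem.

---

**Algorithm 1: Forecast Sampling.**

**Input:** a prior on scenarios, a tracker, and a delay $d$.

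**for** $t=1,\dots,T$ **do**

1. Let $Q_t$ be the conditional law of the forecast $\hat\mu_t$ given the view $o_t$.
2. Draw $\theta_t\sim Q_t$.
3. Observe $\tau_t$ and play $S_t=\mathrm{Oracle}(\theta_t,\tau_t)$.

**end for**

---

The law $Q_t$ is determined by the prior and the play in earlier rounds. On views of probability zero, we let it be any point mass at a forecast. Since the adversary knows the model, past tasks are evidence about it, and $Q_t$ uses that evidence.

For single-worker tasks we also use a *lexicographic* version of step 2. Draw $\nu_1,\nu_2,\ldots\sim Q_t$ and uniform thresholds $a_1,a_2,\ldots\in[0,1]$, all independently, and set
$$\theta_t(x):=\sum_{k\ge1}3^{-k}\,\mathbb I\{\nu_k(x)>a_k\}.\tag{1}$$
Two workers are then compared on the first random test that exactly one of them passes.

## V. THEORETICAL PERFORMANCE ANALYSIS

### A. Upper Bounds on the Regret

Let $J:=\lceil\log_2T\rceil$, and let $C$ denote a universal constant. Each bound below holds for one policy, simultaneously for all models and adversaries.

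**Theorem 1.** *Assume A1–A3. Suppose that an unrestricted algorithm guarantees $b$, and that $\mathcal F$ has a tracker of length $\ell$ and error $\rho$. Fix $d\ge0$.*

*(i) For an exact oracle, some index policy with delay $d$ satisfies*
$$\mathbb E R(T)\le(13J+47)\big(b(f)+BK\rho+1\big)+8(d+1)\ell.$$

*(ii) For an $\alpha$-oracle and any $\eta\in(0,1]$, some index policy with delay $d$ satisfies*
$$\mathbb E R_{(1-\eta)\alpha}(T)\le\frac C\eta\Big[J\big(b(f)+BK\rho+1\big)+(d+1)\ell\Big].$$

*Sketch of proof.* Given a prior, we consider a game in which the adversary may shrink each task and add a reserve. Its value is at most the average of $b$. Its Bellman equation gives every assignment a score, and rewards rarely exceed these scores. Comparing rewards with scores at $O(\log T)$ reserve levels bounds the regret of a sampled forecast. Sampling from an outdated law adds a relative entropy, and these terms sum to at most $(d+1)\ell$. □

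The next theorem is our main result. It contains no complexity measure of the class.

**Theorem 2.** *Assume A1–A4. For an exact oracle, some index policy with no delay satisfies*
$$\mathbb E R(T)\le C\,\frac{1+BK}{\beta}\,\log T\,\log(WT)\,(M+1).$$
*For an $\alpha$-oracle, the same bound divided by $\eta$ is attainable for $\mathbb E R_{(1-\eta)\alpha}(T)$.*

*Sketch of proof.* Offer one worker against a reserve equal to that worker's posterior expected reward. Either choice incurs regret proportional to the posterior mean absolute deviation. Up to a logarithm, the same deviation bounds the information in a Bernoulli observation. An algorithm with small regret therefore acquires little information, which is possible only if $L_\epsilon$ is small at the scale $\epsilon\approx M/(\beta T)$. Lemma 1 and Theorem 1 finish the proof. □

The factor $(1+BK)/\beta$ is $O(K)$ both for the normalized sum $\frac1K\sum_i\mu_i$ and for the completion probability $1-\prod_i(1-\mu_i)$.

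**Theorem 3.** *Assume A2, with $K=1$, $u(\mu)=\mu$, and no option to decline. Suppose that an unrestricted algorithm guarantees $b$, and that $\mathcal F$ has a tracker of length $\ell$ and error $\rho$. For every $\eta\in(0,2]$ and $d\ge0$, some index policy with delay $d$ satisfies*
$$\mathbb E R(T)\le(2+\eta)\big(b(f)+3\rho\big)+8(d+1)\ell/\eta.$$

*Sketch of proof.* We use the index (1). Exchanging two of its random tests shows that at least half of its regret is caused by workers with lower scores than the chosen one. The Bellman equation pays for that half. □

Allowing delay lets us transfer single-worker guarantees to teams.

**Corollary 1.** *Let $b,\ell,\rho$ refer to $KT$ single-worker tasks with arbitrary availability sets of size at most $W$. Consider $T$ tasks whose feasible families are matroids of rank at most $K$, with the unnormalized reward $\sum_{w\in S}\mu(x_{t,w})$. Some policy has expected regret at most $(2+\eta)(b(f)+3\rho)+8K\ell/\eta$.*

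*Remark 2:* The guarantee $b$ must hold against adaptive arrivals. Our theorems therefore do not subsume bounds for one fixed arrival sequence, such as the bound of [1] in terms of the approximate optimality dimension.

### B. Computation and Memory Overhead

Once its distribution is known, an index policy needs one draw and one oracle call per task. Finding that distribution is the expensive step. For a finite class it amounts to solving a finite zero-sum game, which is far too large for practical use.

## VI. SEPARATING EXAMPLES

In this section $K=1$ and $u(\mu)=\mu$. Each lower bound holds for some model and some adversary.

**Theorem 4.**

*(a) There is a class with $\log|\mathcal F|=O(T\log T)$ on which every index policy has expected regret at least $T/2$. Its minimax regret is $O(\log T)$ without reserves and $O(\sqrt{T\log T})$ with them.*

*(b) If $T$ is an even square, there is a problem satisfying A1–A4, with $W=\sqrt T$ and $M=O(T^{3/4}\sqrt{\log T})$, on which every deterministic algorithm has regret at least $T/2$.*

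*(c) If $T\ge n(d+1)$, there is a class of $2^n$ models with $M\le n$ without reserves, on which every index policy with delay $d$ has expected regret at least $n(d+1)/2$.*

Part (a) shows that the additive term is needed, up to a logarithmic factor, and that Theorem 2 fails for unrestricted feedback. Part (b) shows that Theorem 2 fails for deterministic upper confidence bounds.

### A. Feedback That Identifies the Model

*Proof of (a).* Let $m\ge2$ be the least integer with $m2^{1-m}\le1/(2T)$, so that $m=O(\log T)$. A model is a string $\xi$ of $T$ nonzero vectors in $\mathbb F_2^m$. A context is a pair $(v,y)$, where $v$ is such a string of length less than $T$ and $y\in\mathbb F_2^m$.

The mean of $(v,y)$ is $\langle\xi_{|v|+1},y\rangle\in\{0,1\}$ if $v$ is a prefix of $\xi$, and is $1$ otherwise. Call a worker *good* if its mean is $1$. A good worker's feedback reveals $\xi$. Every other worker returns $0$.

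Every available set has a subset of size at most $m+2$ that contains a good worker whenever the full set does. If two incomparable strings occur, take one worker for each. Otherwise, let $v$ be the longest string present and take:

- one worker at $v$, which is good unless $\xi$ extends $v$;
- workers at $v$ whose vectors form a basis for the span of all vectors present at $v$;
- one worker at a shorter string that is good for the models extending $v$, if there is one.

Choosing uniformly from this subset until $\xi$ is revealed gives expected regret at most $m+2$. When declining is feasible, do this with probability $p$ and decline otherwise. The expected regret is then at most $(m+2)/p+pT$, and we optimize $p$.

For the lower bound, draw $\xi$ uniformly. In round $t$, offer all bad workers at $v=(\xi_1,\dots,\xi_{t-1})$ and one uniformly chosen good worker at $v$. Until the first success, the policy's ranking is independent of $\xi_t$ and of this choice. The policy succeeds only if the offered good worker lies in the initial run of good vectors in its ranking at $v$.

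If the first $j$ vectors have rank $k$ and are all good, then $j\le2^{k-1}$. This event therefore has probability at most $2^{m-k}/(2^m-1)\le1/j$. The run has expected length at most $\sum_{j\le2^{m-1}}1/j\le m$, so each round succeeds with probability at most $m2^{1-m}$. With probability at least $1/2$, no round succeeds. ∎

### B. Deterministic Versus Randomized Indices

*Proof of (b).* Let $k=\sqrt T$. For a binary string $v$, let $z(v):=\sum_iv_i2^{-i}+2^{-|v|-1}$. A context is a pair $(y,v)$, with a *group* $y\in[k]$ and $|v|<T$. A model is a pair $(y,s)$, where $s\in\{0,1\}^T$ has at most $k$ zeros. Its means are
$$\mu_{y,s}(y',v)=\mathbb I\{y'=y,\ z(v)<z(s)\}.$$
Feedback equals the mean. If $v$ is a proper prefix of $s$, then $\mu_{y,s}(y,v)=s_{|v|+1}$.

Given a deterministic algorithm, keep one initially empty string for each group. Offer the corresponding $k$ workers and the reserve $1/2$, and return $0$ for every hired worker. Append $0$ to the hired group's string and $1$ to all other strings.

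Some group $y$ is hired at most $k$ times. Its final string $s$ gives a model $(y,s)$ consistent with all the feedback. Under this model, each round costs at least $1/2$. Either the algorithm hires a worker of group $y$ with mean $0$, or it passes over one with mean $1$.

For the upper bound, to *probe* a group means to hire its available worker with the smallest $z$. That worker is good if any available worker in the group is. Use the following rule, where "with probability $p$" is replaced by "always" when declining is infeasible.

- Until the first success, probe a uniformly chosen available group with probability $p$, and otherwise decline.
- Afterwards $y$ is known. Hire a worker that is good in at least half of the consistent models, if there is one. If there is none, probe $y$ with probability $p$, and otherwise decline. When group $y$ is absent, act optimally.

Probes in rounds without a good worker cost at most $pT$ in expectation. Every other round that can incur regret either ends the first phase with probability at least $p/k$, or halves the set of consistent models with probability at least $p$. There are at most $(T+1)^k$ strings $s$. Hence
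$$M\le pT+\big(k+k\log_2(T+1)\big)/p,$$
and optimizing $p$ gives the claim. ∎

### C. Delayed Feedback

*Proof of (c).* Take $n$ pairs of contexts. In each pair, one context has mean $1$ and the other has mean $0$. Feedback equals the mean. An algorithm that avoids known bad workers errs at most once per pair. For the lower bound, draw the model uniformly and offer each pair for $d+1$ consecutive rounds. A policy with delay $d$ errs with probability $1/2$ in each of these rounds. ∎

## VII. CONCLUSION

With volatile workers, reserves and Bernoulli noise, separating learning from optimization through indices costs only logarithmic factors in regret, for a fixed budget and reward function. This holds for every class of mean performances, provided the indices may be randomized. It remains open whether the factor $(1+BK)/\beta$ and the loss $\eta$ in the approximation ratio can be removed, and for which classes near-optimal indices can be computed efficiently.

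## APPENDIX

### A. Proof of Lemma 1

For (i), forecast a fixed cover element near $\mu_f$ in every round.

For (ii), maintain a subclass $\mathcal V\ni f$, initially $\mathcal F$. Its dimension is the quantity of Definition 4 computed for $\mathcal V$, and the empty class has dimension $-1$. For a context $x$, let
$$\mathcal V_j:=\{f'\in\mathcal V:2j\epsilon\le\mu_{f'}(x)<2(j+1)\epsilon\}.$$
At most $T$ values of $j$ can occur.

Two classes $\mathcal V_j$ and $\mathcal V_{j'}$ with $j'\ge j+2$ cannot both have the dimension of $\mathcal V$. If they did, joining their trees under the root $(x,(2j+3)\epsilon)$ would give a deeper shattered tree. So for some $j_0\ge0$, every $\mathcal V_j$ of full dimension has $j\in\{j_0,j_0+1\}$. Forecast $\min\{1,2(j_0+1)\epsilon\}$ at $x$.

If some worker of the current task is forecast with error above $2\epsilon$, take the first such worker and replace $\mathcal V$ by the corresponding $\mathcal V_j$ that contains $f$. The dimension drops, so this happens at most $L_\epsilon$ times. The total error is thus at most $2\epsilon T+L_\epsilon$. Each update is specified by a round, a worker's position and a value of $j$. Hence $(1+WT^2)^{L_\epsilon}$ codewords suffice. ∎

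### B. Auxiliary Results

**Lemma 2.** *Fix a finite set $\Theta$ of indices and a function $\kappa:\mathcal F\to\mathbb R$. Suppose that, for every finitely supported prior on scenarios, some index policy with delay $d$ and values in $\Theta$ has $\mathbb E R_\alpha(T)\le\mathbb E\kappa(f)$. Then one such policy has $\mathbb E R_\alpha(T)\le\kappa(f)$ for all models and adversaries.*

*Proof.* There are finitely many deterministic policies. Randomized policies are their mixtures, and these form a compact simplex. Each scenario imposes one closed linear constraint on this simplex. By von Neumann's minimax theorem, any finitely many of the constraints can be satisfied together. By compactness, all of them can. Finally, a randomized adversary is a mixture of deterministic ones. ∎

For the rest of this subsection, fix a prior and a policy that randomizes afresh in each round. Let $h_t$ contain all tasks up to and including $\tau_t$, and all earlier assignments and feedback. Write $q_h$ for the law of the policy's assignment at history $h$.

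The posterior on scenarios given $h$ does not depend on the policy, because action probabilities cancel in Bayes' rule. It is defined for every history that has positive probability under some policy. Denote its expectation by $\mathbb E_h$. Write $r(S):=r_t(\mu_f,S)$ and $\bar r(S):=\mathbb E_hr(S)$.

A *menu* at $h$ is a nonempty set of options, each of which is a feasible assignment. Under A3, a menu may also contain one *extra option* $c\in\Gamma$, with $r(c):=c$.

**Lemma 3.** *Assume A2, and suppose that an unrestricted algorithm guarantees $b$. There are numbers $g(h)\ge0$ and scores $U_h(S)$ with $\mathbb E\sum_tg(h_t)\le\mathbb E\,b(f)$ such that, setting $U_h(c):=c$,*
$$\mathbb E_h\max_{a\in\mathcal B}r(a)\le\max_{a\in\mathcal B}U_h(a)+g(h)\quad\text{for every menu }\mathcal B,\tag{2}$$
$$\sum_Sq_h(S)\big(U_h(S)-\bar r(S)\big)=0.\tag{3}$$

*Proof.* We define a function $V$ by backward induction, with $V=0$ after round $T$. At history $h$, let $V^+(S)$ be the expected value of $V$ at the next history when $S$ is played. Put $\bar V:=\sum_Sq_h(S)V^+(S)$, and define
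$$U_h(S):=\bar r(S)+\bar V-V^+(S),$$
$$g(h):=\max_{\mathcal B}\Big[\mathbb E_h\max_{\mathcal B}r-\max_{\mathcal B}U_h\Big],\qquad V(h):=\bar V+g(h).$$
Then (2) and (3) hold. Averaging (2) over singleton menus with weights $q_h$ gives $g(h)\ge0$. Under the policy,$$g(h_t)=V(h_t)-\mathbb E[V(h_{t+1})\mid h_t],$$
so $\mathbb E\sum_tg(h_t)=\mathbb EV(h_1)$.

It remains to show that $\mathbb EV(h_1)\le\mathbb E\,b(f)$. For each scenario, we build an adversary for the unrestricted algorithm. It maintains a virtual history $h$, on which it runs the scenario's adversary. In each round it proceeds as follows.

1. It offers a menu $\mathcal B$ attaining $g(h)$. If the menu has two ways to decline, it shows only the one with the larger payoff. This is an admissible task with the same best reward.
2. If the algorithm chooses an original assignment $S$, it appends $S$ and its feedback to $h$.
3. If the algorithm chooses the extra option, it draws $S\sim q_h$, simulates feedback for $S$ using $f$, and appends both to $h$.

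In both cases the appended assignment is conditionally independent of the scenario, and its feedback has the correct law. Hence the posterior given the virtual history and everything the algorithm knows is the posterior at $h$.

Whichever option $a\in\mathcal B$ is chosen, the expected current regret plus the expected next value of $V$ is
$$\mathbb E_h\max_{\mathcal B}r-U_h(a)+\bar V\ \ge\ V(h).$$
Summing over rounds, the algorithm's expected regret is at least $\mathbb EV(h_1)$. By its guarantee, it is at most $\mathbb E\,b(f)$. ∎

Now let the policy be either version of Algorithm 1. Let $P_t$ be the conditional law of $\hat\mu_t$ given $h_t$.

**Lemma 4.** $\ \mathbb E\sum_t\mathrm{KL}(P_t\|Q_t)\le(d+1)\ell$.

*Proof.* Let $Z$ be the first codeword that is valid for $f$ and the realized task sequence. The forecast $\hat\mu_t$ is a function of $(Z,o_t)$. Moreover, $h_t$ determines $o_t$, and $o_t$ determines $h_{t-d-1}$. Here histories with nonpositive subscripts are empty. By data processing,
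$$\mathbb E\,\mathrm{KL}(P_t\|Q_t)=I(\hat\mu_t;h_t\mid o_t)\le I(Z;h_t\mid o_t)\le H(Z\mid h_{t-d-1})-H(Z\mid h_t).$$
The sum telescopes to at most $(d+1)H(Z)\le(d+1)\ell$. ∎

**Lemma 5.** *If $|\psi|\le1$, $\mathbb E_Q\psi\le0$ and $0<\lambda\le1/2$, then*
$$\mathbb E_P\psi\le\lambda\,\mathbb E_P|\psi|+\mathrm{KL}(P\|Q)/\lambda.$$

*Proof.* For $v\ge-1/2$ we have $e^{v-v^2}\le1+v$. Thus $F:=\lambda\psi-\lambda^2\psi^2$ satisfies $\mathbb E_Qe^F\le1$. Apply the Gibbs inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$, and use $\psi^2\le|\psi|$. ∎

### C. Proof of Theorem 1

Fix a prior, run Algorithm 1, and condition on $h_t=h$. The forecast $\nu:=\hat\mu_t\sim P_t$ and the index $\theta\sim Q_t$ are independent. Let $S^\nu$ and $S^\theta$ be the oracle's outputs for them. Put
$$\hat r(S):=r_t(\nu,S),\qquad e:=\mathbb E_h\max_S|\hat r(S)-r(S)|,$$
$$\gamma:=g(h)+e+1/T,\qquad k:=\mathrm{KL}(P_t\|Q_t).$$
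Expectations in Steps 1–3 are conditional on $h$.

*Step 1: Consequences of Lemma 3.* Let $U$ be $U_h$ clipped to $[0,1]$. For real $c$, define
$$\xi_c:=\max_{S:\,U(S)\le c}(\hat r(S)-c)_+,$$
with an empty maximum equal to zero. We claim that
$$\mathbb E\xi_c\le\gamma\quad\text{for all }c.\tag{4}$$
For $c<0$ or $c\ge1$ we have $\xi_c=0$. Otherwise, round $c$ up to $c'\in\Gamma$. Apply (2) to the menu consisting of the extra option $c'$ and all $S$ with $U_h(S)\le c'$. This gives
$$\mathbb E\max_{U_h(S)\le c'}(r(S)-c')_+\le g(h).$$
Replacing $r$ by $\hat r$ and $c'$ by $c$ costs at most $e+1/T$, which proves (4).

Let $m:=U(S^\theta)$. Singleton menus give $U_h\ge-g(h)$, so $U\le U_h+g(h)$. By (3),
$$\mathbb E[m-\hat r(S^\theta)]\le\gamma.\tag{5}$$
Since $m$ is independent of $\nu$, (4) also holds at any level that is a function of $m$. In particular, $\mathbb E(\hat r(S^\theta)-m)_+\le\mathbb E\xi_m\le\gamma$. Together with (5), this gives
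$$\mathbb E(m-\hat r(S^\theta))_+\le2\gamma.\tag{6}$$

*Step 2: Exact oracle.* Let $\Delta:=U(S^\nu)-m\in[-1,1]$, with positive part $\Delta_+$ and negative part $\Delta_-$.

Suppose that $\Delta\le-2^{-J}$. Take the largest $2^{-j}\le|\Delta|$ with $0\le j\le J$. Then $U(S^\nu)\le m-2^{-j}$. Since $S^\nu$ maximizes $\hat r$,
$$\hat r(S^\theta)\le\hat r(S^\nu)\le m-2^{-j}+\xi_{m-2^{-j}}.$$
As $|\Delta|\le2\cdot2^{-j}$, in all cases we have
$$\Delta_-\le2(m-\hat r(S^\theta))_++2\sum_{j=0}^J\xi_{m-2^{-j}}+1/T.$$
By (4) and (6),
$$\mathbb E\Delta_-\le(2J+7)\gamma.\tag{7}$$

Next, apply Lemma 5 with $\lambda=1/2$ to $\psi(\nu):=U(S^\nu)-\mathbb Em$. This function has mean zero under $Q_t$ and mean $\mathbb E\Delta$ under $P_t$. Jensen's inequality gives $\mathbb E_{P_t}|\psi|\le\mathbb E|\Delta|$. Hence $\mathbb E\Delta\le\frac12\mathbb E|\Delta|+2k$, which rearranges to
$$\mathbb E\Delta_+\le3\,\mathbb E\Delta_-+4k.\tag{8}$$

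Finally, take the smallest $2^{-j}\ge\Delta$ with $0\le j\le J$. It is at most $2\Delta_++1/T$, and $U(S^\nu)\le m+2^{-j}$. Therefore
$$\hat r(S^\nu)\le m+2\Delta_++1/T+\sum_{j=0}^J\xi_{m+2^{-j}}.$$
Combining this with (4), (5), (7) and (8), we obtain
$$\mathbb E[\hat r(S^\nu)-\hat r(S^\theta)]\le2\,\mathbb E\Delta_++(J+3)\gamma\le(13J+45)\gamma+8k.\tag{9}$$

*Step 3: Approximate oracle.* Let $a:=\eta/2$ and $J':=\lceil J/a\rceil$. Use the levels $(1+a)^{-j}$ for $0\le j\le J'$. The lowest is at most $1/T$, so the smallest level that is at least $U(S^\nu)$ is at most $(1+a)U(S^\nu)+1/T$. By (4),
$$\alpha\,\mathbb E\max_S\hat r(S)\le\mathbb E\hat r(S^\nu)\le(1+a)\,\mathbb EU(S^\nu)+(J'+2)\gamma.$$

Apply Lemma 5 to the same $\psi$, with $\lambda=a/(2+a)$ and the bound $|\psi|\le U(S^\nu)+\mathbb Em$. This gives
$$\mathbb EU(S^\nu)\le(1+a)\,\mathbb Em+8k/a.$$
Using (5) and $(1+a)^{-2}\ge1-\eta$, we conclude that
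$$\mathbb E\Big[(1-\eta)\alpha\max_S\hat r(S)-\hat r(S^\theta)\Big]\le C(J\gamma+k)/\eta.\tag{10}$$

*Step 4: Summation.* Replacing $\hat r$ by $r$ in (9) or (10) costs at most $2e\le2\gamma$. By A1, Definition 3 and Lemma 3, the values of $\gamma$ sum in expectation to at most $\mathbb E\,b(f)+BK\rho+1$. By Lemma 4, the values of $k$ sum in expectation to at most $(d+1)\ell$.

Both bounds therefore hold on average under every prior. There are finitely many codewords and task sequences, and hence finitely many forecasts. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 2

**Lemma 6.** *Assume A2–A4. Let $M':=(M+1)/\beta$ and $\epsilon:=8M'/T$. Then $L_\epsilon\le32M'\log T+16$.*

*Proof.* Take an $\epsilon$-shattered tree of depth $L\ge1$. Draw a path $\sigma\in\{0,1\}^L$ uniformly, and use a corresponding model with Bernoulli feedback. Run a minimax algorithm against the following adversary.

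The adversary keeps a record of all assignments and feedback, together with a disclosed prefix of $\sigma$ of length $j$. Before each round, as long as $j<L$ and the conditional probability of $\sigma_{j+1}=1$ lies outside $[1/4,3/4]$, it adds that bit to the record.

If $j=L$, it offers only the option to decline, and we set $a_t:=0$. Otherwise, let $v$ be the current node. Let $m_t$ be the conditional mean of $\mu_f(x_v)$ given the record, and let $a_t$ be its conditional mean absolute deviation. The adversary offers the single worker $x_v$ and a reserve within $1/T$ of $\beta m_t$.

Everything the algorithm observes is determined by the record. Either choice therefore has conditional regret at least $\beta a_t/2-1/T$, so
$$\mathbb E\sum_ta_t\le2M'.\tag{11}$$

If $j<L$, each of the events $\mu_f(x_v)\ge s_v+\epsilon$ and $\mu_f(x_v)\le s_v-\epsilon$ has conditional probability at least $1/4$. Thus $a_t\ge\epsilon/2$. By (11), the probability that $j<L$ in round $T$ is at most $4M'/(\epsilon T)=1/2$.

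Write $H_2$ for the binary entropy, and let $\kappa:=\log2-H_2(1/4)>1/8$. Consider the potential
$$\Phi:=(\text{entropy of the current posterior of }\sigma)-H_2(1/4)(L-j).$$
It starts at $\kappa L$, never exceeds $\kappa L$, and vanishes when $j=L$. Its final expectation is therefore at most $\kappa L/2$.

Disclosing a bit lowers the posterior entropy by at most $H_2(1/4)$ in expectation. It therefore does not lower $\Phi$ in expectation. The algorithm's choices carry no further information about $\sigma$.

Hiring the worker lowers the entropy, in conditional expectation, by
$$H_2(m_t)-\mathbb EH_2(\mu_f(x_v))\le\mathbb EH_2(|\mu_f(x_v)-m_t|)\le H_2(a_t)\le a_t\log T+1/T.$$
The first inequality uses $|H_2(p)-H_2(p')|\le H_2(|p-p'|)$. This follows from $H(X)\le H(Y)+H(X\oplus Y)$ for optimally coupled bits. The second inequality is concavity. The third uses $H_2(a)\le a\log(e/a)$ and the tangent to this concave bound at $a=1/T$.

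Summing over rounds and using (11) gives $\kappa L/2\le2M'\log T+1$. ∎

Apply Lemma 1(ii) at this $\epsilon$, which exceeds $1/T$. It yields a tracker with
$$\rho=O(M'\log T),\qquad\ell=O\big(M'\log T\,\log(WT)\big).$$
Theorem 1 with $b\equiv M$ now proves Theorem 2. ∎

### E. Proofs of Theorem 3 and Corollary 1

We write $\nu(w)$ for the value of a mean function at the context of worker $w$.

**Lemma 7.** *Let $A$ be a finite, linearly ordered set of workers, and let $A_w$ consist of $w$ and the workers below it. Let $X\in A$ maximize the index (1) drawn from a law $Q$. If $\nu_0\sim Q$ is independent of that index, then*
$$\mathbb E\big[\max_A\nu_0-\nu_0(X)\big]\le2\,\mathbb E\big[\max_{A_X}\nu_0-\nu_0(X)\big].$$

*Proof.* Add an independent uniform threshold $a_0$. The sets $Y_k:=\{w\in A:\nu_k(w)>a_k\}$, for $k\ge0$, are independent and identically distributed. Integrating over $a_0$ shows that the two expectations equal
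$$\mathbb P(X\notin Y_0,\ Y_0\ne\emptyset)\qquad\text{and}\qquad\mathbb P(X\notin Y_0,\ Y_0\cap A_X\ne\emptyset).$$

Put $C_0:=A$. Let $C_k:=C_{k-1}\cap Y_k$ if this set is nonempty, and $C_k:=C_{k-1}$ otherwise. Then $X\in C_k$ for all $k$.

Let $E_k$ be the event that $Y_0$ meets $C_{k-1}$ but not $C_k$. Almost surely, any two workers separated by $Y_0$ are also separated by some $Y_k$ with $k\ge1$. Hence the events $E_k$ partition $\{X\notin Y_0,\ Y_0\ne\emptyset\}$, up to a null set.

The event $E_k$ says exactly that $Y_0\cap C_{k-1}$ and $Y_k\cap C_{k-1}$ are nonempty and disjoint. It is invariant under exchanging $Y_0$ and $Y_k$. Given $E_k$, the lowest worker in the union of these two sets therefore lies in $Y_0$ with probability $1/2$. In that case it is below $X$, because $X\in Y_k\cap C_{k-1}$. Summing over $k$ proves the lemma. ∎

*Proof of Theorem 3.* Fix a prior, use the index (1), and condition on $h_t=h$. Order the set $A$ of feasible workers by the scores of Lemma 3. Let $e:=\mathbb E_h\max_{w\in A}|\hat\mu_t(w)-\mu_f(w)|$, and define
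$$\delta(\nu):=\sum_wq_h(w)\big[\max_A\nu-\nu(w)\big],\qquad\chi(\nu):=\sum_wq_h(w)\big[\max_{A_w}\nu-\nu(w)\big].$$
Applying (2) to the menus $A_w$ and averaging with (3) gives $\mathbb E_{P_t}\chi\le g(h)+2e$.

Let $\psi:=\delta-2\chi$. Since $0\le\chi\le\delta\le1$, we have $|\psi|\le\delta$. Lemma 7 gives $\mathbb E_{Q_t}\psi\le0$. By Lemma 5,
$$(1-\lambda)\,\mathbb E_{P_t}\delta\le2g(h)+4e+\mathrm{KL}(P_t\|Q_t)/\lambda.$$

The true conditional regret is at most $\mathbb E_{P_t}\delta+2e$. Summing with Lemmas 3 and 4 yields
$$(1-\lambda)\,\mathbb E R(T)\le2\,\mathbb E\,b(f)+6\rho+(d+1)\ell/\lambda.$$
Take $\lambda=\eta/(2+\eta)$. Then $2/(1-\lambda)=2+\eta$ and $1/(\lambda(1-\lambda))\le8/\eta$. Only the ranking induced by the index matters, and there are finitely many rankings, so Lemma 2 applies. ∎

*Proof of Corollary 1.* Build a basis one worker at a time. At step $i$, present the set $A_i$ of workers that can still be added as a single-worker task, and apply the policy of Theorem 3 with $d=K-1$. All feedback that this policy needs has arrived. If there are fewer than $KT$ steps in total, pad the sequence with tasks that have only one option.

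By matroid augmentation, one of the $i$ best workers of an optimal basis belongs to $A_i$. So $\max_{A_i}\mu_f$ is at least the $i$th largest mean in that basis. Summing over $i$, the regret of each team is at most the sum of its single-worker regrets. ∎
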